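\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm,enumerate,hyperref}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Zb}{\overline{\mathbb{Z}}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Nm}{\mathrm{Nm}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ang}[1]{\langle#1\rangle}

\title{Fixed-parameter amortized approximation of canonical polyadic decomposition over the integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
By a reduction of Shitov, the existence of a rank-$R$ canonical polyadic decomposition of a 3-dimensional tensor over the integers is undecidable, even for some fixed $R$. We show that the problem becomes fixed-parameter tractable if we accept a constant-factor loss in rank and amortize over copies of the tensor. Our deterministic algorithm either detects that no rank-$R$ decomposition exists, even over the algebraic integers, or returns an integer decomposition of rank $O(kR)$ for the direct sum of $k$ copies. Here $k$ depends only on $R$, and the hidden constant is absolute. We also show that multiplication in the ring of integers of any degree-$n$ number field has rank $O(n)$ over the integers.
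\end{abstract}

\section{Introduction}
Let $\T$ be a $n_0\times n_1\times n_2$ tensor over a commutative ring $\Lambda$. A rank-$R$ canonical polyadic decomposition (CPD) of $\T$ over $\Lambda$ consists of matrices $A,B,C$, with $R$ rows each and entries in $\Lambda$, such that (s.t.)
\[\T=\sum_{0\le r<R} A_{r,:}\times B_{r,:}\times C_{r,:}.\]
Equivalently, it is a scheme that evaluates the bilinear map of $\T$ with $R$ multiplications.

A CPD over $\Z$ is especially valuable because it works over every ring. Such CPDs are often sought by searching over $\F_2$ and lifting the result, but the lift may fail or leave denominators \cite{flip}. Yang \cite{yang} proved that CPD over a finite field is fixed-parameter tractable in the rank and the field, and asked whether this extends to other number systems, in particular to $\Z$.

For exact CPD over $\Z$ the answer is no. Shitov \cite{shitov} converts any system of integer polynomial equations into a pair $(\T,R)$ s.t., over each integral domain containing $\Z$, the system is solvable if and only if $\T$ has a rank-$R$ CPD. His $R$ is bounded in terms of the number and degrees of the monomials, whatever their coefficients. Applied to an undecidable one-parameter family of Diophantine equations \cite{mat}, this makes integer CPD undecidable at some fixed $R$.

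We therefore relax the problem in two ways. We allow a constant factor more multiplications, and we count multiplications per input when $\T$ is evaluated on $k$ independent inputs. That is, we decompose the direct sum $k\odot\T$ of $k$ copies of $\T$. Our main result, proven in Section \ref{fpt}, is that this relaxation is fixed-parameter tractable. We write $\Zb$ for the ring of all algebraic integers.

\begin{theorem}
\label{main}
There are computable functions $f,k$ and a deterministic algorithm that, given $R\ge1$ and a 3-dimensional integer tensor $\T$ of bit length $L$, does the following in $f(R)\poly(L)$ time:
\begin{itemize}
    \item If $\T$ has no rank-$R$ CPD over $\Zb$ (and hence none over $\Z$): report this.
    \item Else: return a CPD of $k\odot\T$ over $\Z$ of rank $O(kR)$, where $k=k(R)$.
\end{itemize}
The degree of the polynomial and the constant in $O(kR)$ are absolute.
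\end{theorem}

In particular, the exact decision problem over $\Zb$ is fixed-parameter tractable.

To our knowledge, the second case is new even as an existence statement. Shrinking the tensor as in \cite{yang} only gives rank $kR^2$. Simulating a number ring of degree $d$ on each input separately loses a factor that grows with $d$, and $d$ cannot be bounded in terms of $R$.\footnote{Apply Shitov's reduction to $y(px+b)=1$, where $b$ is a primitive root modulo the prime $p$. This equation is solvable over $\Zb$ by Rumely's theorem (Section \ref{test}). Taking norms shows that a solution in a number ring of degree $d$ needs $b^d\equiv\pm1\pmod p$, so $d\ge(p-1)/2$.} Some constant loss is necessary in the second case: the form $\Tr(abc)$ on the Gaussian integers has rank 2 over $\Zb$, while $k$ copies of it have rank $3k$ over $\Q$ \cite{winograd}.

The proof also gives a criterion for lifting from finite fields. Suppose that for every prime $p$, some rank-$R$ CPD over $\F_p$ lifts to the $p$-adic integers, and that all these lifts lie on one absolutely irreducible component, defined over $\Q$, of the variety of CPDs. Then the second case applies.

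Our constant is about $1.6\cdot10^5$ and $k(R)$ is enormous, so the algorithm is not practical. We prove no constant-factor bound for a single copy of $\T$.

The constant is absolute because of the following theorem, proven in Section \ref{linear}. Call a commutative ring $\A$ \textit{locally monogenic of degree $n$} if its additive group is $\Z^n$ and, for each prime $p$, the ring $\A\otimes\Z_p$ is a product of rings of the form $\Z_p[x]$. Examples are the product ring $\Z^n$, the rings $\Z[t]/(g)$ for monic $g$, and the ring of integers of any number field \cite[III.6]{serre}.

\begin{theorem}
\label{rings}
Multiplication in a locally monogenic ring of degree $n$ reduces, by $\Z$-linear maps, to one product of integer polynomials of degree $<219n$. It has a CPD over $\Z$ of rank $O(n)$, with an absolute constant.
\end{theorem}

The closest work on general tensors is by Sheshadri \cite{sheshadri}, who shows that asymptotic rank is unchanged by pure ring extensions. That result concerns the growth rate of tensor powers, and does not bound the cost of evaluating $\T$ itself. Decidability over $\Zb$ is due to Rumely \cite{rumely}. Moving a divisor into the integral part of a curve is the idea behind his theorem and Moret-Bailly's proof of it \cite{mb}. We move only half of the divisor, which keeps its degree bounded.

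Theorem \ref{rings} is an integer analogue of the theorem of D.~V. and G.~V. Chudnovsky on finite fields \cite{cc}, and it uses their interpolation on curves. Packing many products into one product in an extension ring is a technique from secure computation \cite{ccxy}. It is available at constant rate over $\Z/p^a\Z$ for each fixed $p$ \cite{crx}, whereas we need one scheme for all primes. Over $\Z$, Cantor and Kaltofen \cite{ck} multiply polynomials with $O(n\log n)$ multiplications (see also \cite{kaminski}). We cannot afford the logarithm, so we include a proof of a linear bound.

\subsection{Notation}
\begin{itemize}
    \item Sequences are 0-indexed, and $\times$ between vectors is the outer product.

    \item We regard tensors as bilinear maps. We write $\T\le\T'$ over $\Lambda$ if $\T(a,b)=\gamma(\T'(\alpha a,\beta b))$ for some $\Lambda$-linear maps $\alpha,\beta,\gamma$. The direct sum is denoted $\T\oplus\T'$.

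    \item An \textit{algebra} over $\Lambda$ is commutative, unital, and has a finite basis, whose size is its \textit{degree}. We identify an algebra with its multiplication tensor. For the $p$-adic integers $\Z_p$, we put $\A_p:=\A\otimes\Z_p$.

    \item $\ang{R}$ is the algebra $\Lambda^R$, so $\T$ has a rank-$R$ CPD if and only if $\T\le\ang{R}$.

    \item $\Lambda[t]_{<n}$ is the set of polynomials of degree $<n$, and $P_n$ is the tensor that multiplies two of them.

    \item For $N\ge2$, $\Z_{(N)}$ is the ring of fractions with denominator coprime to $N$. By Smith normal form, a matrix over $\Z_{(N)}$ has a left (right) inverse if it is injective (surjective) modulo each prime $p\mid N$.

    \item A \textit{place} $w$ is an absolute value $|\cdot|_w$ on $\Qb$ extending the usual $p$-adic one for some $p$. We write $w\mid N$ if $p\mid N$. A point is \textit{$w$-integral} if all its coordinates have absolute value $\le1$.

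    \item For a polynomial $G$, $|G|_w$ is the largest absolute value of a coefficient. By Gauss's lemma, $|GH|_w=|G|_w|H|_w$.

    \item \textit{Bounded} means at most a computable function of $R$. \textit{FPT time} means a bounded multiple of a fixed polynomial in the length of the input at hand.
\end{itemize}

\section{Proof of fixed-parameter approximability}
\label{fpt}
We prove Theorem \ref{main} assuming Theorem \ref{rings}. First we look for a component of the variety of CPDs that has integral points at every place. On that component we find a CPD of bounded degree s.t., at each of a given set of primes, half of its conjugates are integral. Finally we use those conjugates to process $k$ inputs at once.

\subsection{Preprocessing}
We shrink the tensor as in \cite{yang}, with Hermite normal form \cite{kb} in place of row reduction. Along each axis in turn, a unimodular change of basis makes the nonzero slices linearly independent. If more than $R$ of them remain, there is no rank-$R$ CPD even over $\Qb$. Otherwise we delete or add zero slices to reach shape $R\times R\times R$. CPDs of $\T$ and of $k\odot\T$ transfer through these steps in both directions. Without loss of generality, $\T\ne0$.

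Let $n:=3R^2$, and let $V\subseteq\Qb^n$ be the variety of rank-$R$ CPDs of $\T$. It is cut out by cubics, so the degrees of its irreducible components sum to at most $3^n$. Every component has positive dimension, because the factors of a nonzero summand can be rescaled.

All geometric computations use one standard subroutine. Given a first-order formula over $\Qb$ of bounded length, with parameters in a number field of bounded degree, we can decide in FPT time whether it is satisfiable, and find a solution in a number field of bounded degree. To do so, eliminate quantifiers with the parameters left symbolic, then fix the unknowns one at a time. Each can be taken to be a bounded integer or a root of a known polynomial of bounded degree. Adjoining such a root takes FPT time \cite{lll} and multiplies bit lengths by only a bounded factor. The components, resultants, points and forms below all have bounded degree and are specified by such formulas.

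\subsection{Testing a component}
\label{test}
Fix an irreducible component $W$ of $V$, of dimension $\rho\ge1$ and degree $\delta$. Let $\overline W$ be its projective closure, with homogenizing coordinate $x_0$.

Let $u=u_0x_0+\dots+u_nx_n$ be a linear form with indeterminate coefficients. Let $\tau=(h,\lambda_1,\dots,\lambda_{\rho-1})$ consist of one form of degree $M$ and $\rho-1$ linear forms. The \textit{resultant} $F_M(u;\tau)$ is the irreducible polynomial in the coefficients of these $\rho+1$ forms that vanishes exactly when they have a common zero on $\overline W$. We use its standard properties \cite[Section 1]{dks}:
\begin{itemize}
    \item $F_M$ is homogeneous in the coefficients of each form.
    \item $F_M(u;\tau)$ is a nonzero polynomial in $u$ exactly when $\tau$ has finitely many zeros on $\overline W$. It is then a scalar multiple of $\prod_Q u(Q)$, where $Q$ runs over the $M\delta$ zeros with multiplicity.
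    \item $F_1$, the Chow form, has degree $\delta$ in each of its linear forms and is symmetric in them up to sign.
\end{itemize}

For a nonzero polynomial $G(u)$, let $\nu_w(G)$ be the largest exponent of $u_0$ among the terms whose coefficient has absolute value $|G|_w$. Scale each zero $Q$ so that its largest coordinate has absolute value 1, and reduce $\prod_Qu(Q)$ modulo $w$. A factor still involves $u_0$ exactly when $Q$ is a $w$-integral affine point. Therefore
\begin{equation}
\label{count}
\nu_w(F_M(u;\tau))=\#\{\text{zeros of $\tau$ that are $w$-integral points of $W$}\},
\end{equation}
counted with multiplicity.

\begin{lemma}
\label{candidates}
In FPT time we can find a number field $K$ of bounded degree and a bounded list $(\tau_i,d_i)_{0\le i<s}$ with the following properties. The $d_i$, and the coefficients of the $\tau_i$ and of $F_\delta$, are algebraic integers in $K$. Each $G_i:=F_\delta(u;\tau_i)$ is nonzero. For every place $w$:
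\begin{enumerate}[(a)]
    \item if $|d_i|_w=1$, then $\nu_w(G_i)\ge\delta^2/2$;
    \item if $W$ has a $w$-integral point, possibly over the completion of $\Qb$, then $|d_i|_w=1$ for some $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Candidate points.}
Call a tuple of linear forms $\lambda=(\lambda_0,\dots,\lambda_{\rho-1})$ \textit{general} if it cuts $\overline W$ transversally in $\delta$ smooth affine points, and $\lambda_1,\dots,\lambda_{\rho-1}$ cut $\overline W$ in an irreducible curve. By Bertini's theorems, the non-general tuples lie in a hypersurface. By quantifier elimination, this hypersurface can be taken to have bounded degree.

Let $\zeta$ be a primitive root of unity whose order is the least prime above $\delta$, and put
\[\Gamma:=\{(\zeta^j-1)/(\zeta-1):0\le j\le\delta\}.\]
Differences of distinct elements of $\Gamma$ are cyclotomic units, so $\Gamma$ has $\delta+1$ distinct residues at every place. Translate the grid $\Gamma^{\rho(n+1)}$ by a bounded integer vector so that it misses the hypersurface. A \textit{candidate} is a pair $(\lambda,Q)$, where $\lambda$ is in the translated grid and $Q\in W$ is a zero of $\lambda$.

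Suppose $W$ has a $w$-integral point $x$. We claim that some candidate point is $w$-integral. Scale $F_1$ so that $|F_1|_w=1$. In each of the $\rho+1$ linear forms, substitute for the coefficient of $x_0$ the expression that makes the form vanish at $x$. This substitution has $w$-integral coefficients and turns $F_1$ into 0. So the reduction of $F_1$ modulo $w$, which is nonzero, involves one of the substituted variables. By symmetry it involves $u_0$.

The reduction has degree $\le\delta$ in each variable, so it still involves $u_0$ after we substitute some $\lambda$ from the grid. Then $\nu_w(F_1(u;\lambda))\ge1$, and \eqref{count} proves the claim.

\textbf{The tuples $\tau_i$.}
Fix a candidate $(\lambda,Q)$. The forms $\lambda_1,\dots,\lambda_{\rho-1}$ cut out an irreducible curve $Y$ of degree $\delta$ that is smooth at $Q$. A generic projection maps $Y$ onto an irreducible plane curve of degree $\delta$. Hence the forms of degree $\delta$, restricted to $Y$, span a space of dimension at least
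\[\binom{\delta+2}{2}-1=\frac{\delta(\delta+3)}2\ge\frac{\delta^2}{2}+1.\]
So some form $h$ of degree $\delta$ is nonzero on $Y$ and vanishes along $Y$ to order $\ge\delta^2/2$ at $Q$. Since $Y$ is irreducible, $\tau:=(h,\lambda_1,\dots,\lambda_{\rho-1})$ has finitely many zeros on $\overline W$. By \eqref{count}, $\nu_w(F_\delta(u;\tau))\ge\delta^2/2$ whenever $Q$ is $w$-integral.

Let $K$ contain all coordinates and coefficients chosen so far, and scale $F_\delta$ and each $\tau$ to have integral coefficients.

\textbf{The numbers $d_i$.}
Write $Q=(1,x_1,\dots,x_n)$, and let $\Phi\in\Z[u]$ be a primitive scalar multiple of $\Nm_{K/\Q}(u(Q))$. By Gauss's lemma,
\[|\Phi/u(Q)|_w=1/\max(1,|x_1|_w,\dots,|x_n|_w).\]
So the coefficients of $\Phi/u(Q)$ are algebraic integers, and $Q$ is $w$-integral if and only if one of them has absolute value 1. List the pair $(\tau,d)$ for every candidate and every such coefficient $d$.
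\end{proof}

Say that $W$ \textit{passes} if $\max_i|d_i|_w=1$ at every place $w$. By Gauss's lemma, this means that the integer polynomial $\Nm_{K/\Q}(\sum_id_iy^i)$ is primitive, which we can check in FPT time.

By Lemma \ref{candidates} and \eqref{count}, $W$ passes exactly when it has a $w$-integral point for every $w$. Rumely's theorem \cite{rumely} says that an irreducible affine variety over $\Qb$ has this property if and only if it has a point over $\Zb$. Thus $\T$ has a rank-$R$ CPD over $\Zb$ if and only if some component passes. If none does, we report this and stop.

A component that is defined over $\Q$ and has a $\Z_p$-point for every $p$ passes by (b). This is the lifting criterion from the introduction.

\subsection{Half-integral CPDs}
Let $E$ be a product of number fields, of total degree $m\ge1$. Call a CPD $x\in E^n$ of $\T$ \textit{half-integral at $N$} if, for every place $w\mid N$, at least $m/2$ of the $m$ homomorphisms $E\to\Qb$ send $x$ to a $w$-integral point. Which homomorphisms do so may depend on $w$.

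\begin{lemma}
\label{half}
Given $N\ge2$ and a component that passes, we can find a rank-$R$ CPD that is half-integral at $N$ in FPT time. Its degree $m$ is bounded independently of $N$.
\end{lemma}
\begin{proof}
Let $D:=[K:\Q]$. Pick a nonzero coefficient $g_i$ of each $G_i$, and take the least integer $J$ s.t. $2^J>|\Nm_{K/\Q}(g_i)|$ for all $i$. For every $w\mid N$,
\[|G_i|_w\ge|\Nm_{K/\Q}(g_i)|_w>2^{-J}\ge|N^J|_w.\]
Define
\[J':=DJs\lceil\log_2N\rceil,\qquad c_i:=N^{Ji}d_i^{J'},\qquad\tau:=\sum_{0\le i<s}c_i\tau_i,\qquad G:=F_\delta(u;\tau).\]
All of these can be computed in FPT time.

Fix $w\mid N$, and let $i$ be the least index with $|d_i|_w=1$. For $j>i$ we have $|c_j|_w\le|N^{J(i+1)}|_w$. For $j<i$ we have $|d_j|_w\le2^{-1/D}$, so
\[|c_j|_w\le N^{-Js}\le|N^{J(i+1)}|_w.\]
Since $|c_i|_w=|N^{Ji}|_w$, the coefficients of $\tau/c_i-\tau_i$ have absolute value $\le|N^J|_w$. It follows that $|F_\delta(u;\tau/c_i)-G_i|_w<|G_i|_w$. By homogeneity, $G\ne0$ and $\nu_w(G)=\nu_w(G_i)\ge\delta^2/2$.

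Now $\Nm_{K/\Q}(G)$ is, up to a scalar, a product of $D\delta^2$ linear forms $u(Q)$. At each $w\mid N$, at least half of these $Q$ are $w$-integral points of $V$. Factor $\Nm_{K/\Q}(G)$ over $\Q$, keeping repeated factors and discarding those that do not involve $u_0$. Each remaining factor corresponds to the set of conjugates of one point of $V$. Let $E$ be the product of the fields generated by these points, and let $x$ be the tuple of the points. Then $m\le D\delta^2$, and $x$ is half-integral at $N$.
\end{proof}

\subsection{Descent to the integers}
An \textit{order} in $E$ is a subring that is a lattice of full rank. We would like to use the maximal order, but no polynomial-time method is known for finding it without factoring integers. The next two lemmas, proven in Appendix \ref{orders-proof}, give a substitute.

\begin{lemma}
\label{order}
Suppose we are given $N\ge2$, an order in a product $E$ of number fields of bounded total degree, and $x_1,\dots,x_n\in E$. In FPT time we can find an order $\A$ containing the given one s.t. the fractional ideal $\A+\sum_j\A x_j$ is invertible, and the nilradical of $\A/p\A$ is principal for each prime $p\mid N$.
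\end{lemma}

\begin{lemma}
\label{avoid}
Let $\Delta$ be an integer polynomial of bounded degree in a bounded number of variables. If for each prime $p\mid N$ some value of $\Delta$ is not divisible by $p$, then in FPT time we can find an integer point $y$ with $\gcd(\Delta(y),N)=1$.
\end{lemma}

We can now use a half-integral CPD to evaluate many copies of $\T$.

\begin{lemma}
\label{descent}
Let $x$ be a rank-$R$ CPD of $\T$ that is half-integral at $N$, over an algebra $E$ of degree $m$. For every $k\ge m^2$,
\[k\odot\T\le R\odot P_{877k}\quad\text{over }\Z_{(N)}.\]
If $k$ is bounded, the linear maps can be found in FPT time.
\end{lemma}
\begin{proof}
Put $d:=\lceil876k/m\rceil$ and $m':=md$, so that $d\ge876m$ and $876k\le m'\le877k$. By the Chinese remainder theorem, choose a monic $g\in\Z[t]$ of degree $d$ that is irreducible modulo every prime $p\le m'$. Over $E':=E[t]/(g)$, which has degree $m'$, the CPD $x$ is still half-integral. Apply Lemma \ref{order} to an order of $E'$ that contains $t$. We obtain an order $\A$ and an invertible ideal $I=\A+\sum_j\A x_j$.

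\textbf{A generator.}
Fix $p\mid N$. Since its nilradical is principal, $\A/p\A$ is a product of rings $\F_{p^a}[\pi]/(\pi^b)$. Such a ring is isomorphic to $\F_p[y]/(\phi^b)$ for any monic irreducible $\phi$ of degree $a$. There are at least $p^a/(2a)$ choices of $\phi$, and exactly $p$ if $a=1$. We can give different factors different $\phi$:
\begin{itemize}
    \item If $p>m'$: fewer than $p/a$ factors have residue degree $a$.
    \item Else: every residue field contains a root of $g$, so $a\ge d$. There are thus at most $m\le2^a/(2a)$ factors.
\end{itemize}
Hence $\A/p\A$ is generated by one element. Also $I^{-1}/pI^{-1}$ is a cyclic $\A$-module, since $I$ is invertible.

The indices $[\A:\Z[\theta]]$ and $[I^{-1}:e\A]$ are, up to sign, integer polynomials in the coordinates of $\theta\in\A$ and $e\in I^{-1}$. Lemma \ref{avoid} finds $\theta$ and $e$ that make both indices coprime to $N$. From now on we extend scalars to $\Lambda:=\Z_{(N)}$, so that $\A=\Lambda[\theta]$ and $eI=\A$. In particular $e\in\A$, and $ex$ is a rank-$R$ CPD of $e^3\T$ over $\A$.

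\textbf{Removing the factor $e^3$.}
Fix $p\mid N$ and a place $w\mid p$. If a homomorphism $\sigma:E'\to\Qb$ makes $x$ $w$-integral, then $|\sigma(e)|_w=1$, because $1\in eI$. So the characteristic polynomial of $e$ has at least $m'/2$ nonzero roots modulo $p$, counted with multiplicity.

Therefore $e$ is invertible in a direct factor of $\A/p\A$ of dimension $\ge m'/2\ge438k$. This factor is generated by $\theta$, so the first $438k$ powers of $\theta$ are linearly independent in it. It follows that the map
\[\Lambda[y]_{<438k}\to\A,\qquad c\mapsto e^3c(\theta)\]
is injective modulo every $p\mid N$. Let $\gamma$ be a left inverse.

\textbf{The scheme.}
Let $a,b$ be vectors of polynomials of degree $<219k$. Using the CPD $ex$, we compute $e^3\T(a(\theta),b(\theta))$ with $R$ multiplications in $\A$ and some $\Lambda$-linear maps. Applying $\gamma$ to each entry gives the vector of polynomials $\T(a,b)$.

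Theorem \ref{rings} for the ring $\Z^k$ says that $\ang{k}\le P_{219k}$. Applying its linear maps entrywise reduces $k$ independent evaluations of $\T$ to one evaluation on such vectors of polynomials. Thus $k\odot\T\le R\odot\A$. Finally, $\A=\Lambda[\theta]\le P_{m'}\le P_{877k}$.

The polynomial $g$ and the maps from Theorem \ref{rings} depend only on $k$ and $m$, so exhaustive search finds them in bounded time.
\end{proof}

To remove the remaining denominators, we combine two schemes as Cantor and Kaltofen do \cite{ck}.

\begin{lemma}
\label{bezout}
Let $\T,\T_0,\T_1$ be integer tensors. If $\T\le\T_0$ over $\Z[1/N]$ and $\T\le\T_1$ over $\Z_{(N)}$, then $\T\le\T_0\oplus\T_1$ over $\Z$.
\end{lemma}
\begin{proof}
Clearing denominators gives coprime integers $N_0,N_1$ s.t. the scalar multiples $N_i\T$ satisfy $N_i\T\le\T_i$ over $\Z$. Choose integers with $a_0N_0+a_1N_1=1$, and add the two outputs with weights $a_0,a_1$.
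\end{proof}

Let $k=k(R)$ be a computable upper bound on $m^2$, for the $m$ of Lemma \ref{half}. Run Lemmas \ref{half} and \ref{descent} with $N=2$. Then run them again, with $N$ equal to twice the common denominator of the first result. Lemma \ref{bezout} gives
\[k\odot\T\le2R\odot P_{877k}\quad\text{over }\Z.\]
Since $P_{877k}\le\Z[t]/(t^{1754k})$, Theorem \ref{rings} gives it an integer CPD of rank $O(k)$, which exhaustive search finds in bounded time. Substituting this CPD proves Theorem \ref{main}.

\section{Linear rank bounds}
\label{linear}
We now prove Theorem \ref{rings}; the letter $n$ is no longer tied to $R$. Interpolation on a curve needs many points of small degree. A modular curve has such points modulo every prime of good reduction \cite{ihara} \cite{tvz}, but they need not come from points of small degree over $\Q$. We bridge this gap by \textit{weak approximation}: given a vector over $\Q_p$ for each $p\mid N$, a single rational vector can be made arbitrarily close to all of them.

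\subsection{Modular curves}
Let $\ell\ge7$ be a prime not dividing $N$, and let $X$ be the modular curve $X_0(\ell)$ over $\Lambda:=\Z_{(N)}$. We use these classical facts \cite{igusa} \cite{km}:
\begin{enumerate}[(i)]
    \item $X$ is smooth and projective, with geometrically connected fibers of genus $g\le(\ell+1)/12$.
    \item The map $j:X\to\mathbb{P}^1$ is finite and flat of degree $\ell+1$. Over $\Q$ it is unramified outside $0,1728,\infty$. There is a section $\infty$ of $X$ along which $z:=1/j$ is a local parameter.
    \item For each $p\mid N$ there is $j_p\in\F_p$ s.t. every closed point of $X_{\F_p}$ above $j_p$ has degree $\le2$ and ramification index dividing 12.\footnote{Take the $j$-invariant of an elliptic curve over $\F_p$ with trace of Frobenius 0, which exists for every $p$. Its Frobenius squares to $-p$, so all its subgroups of order $\ell$ are defined over $\F_{p^2}$. The ramification indices divide that of the full level-$\ell$ cover, which is half the order of the automorphism group of the curve. That order divides 24.}
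\end{enumerate}
For $a\ge2g$, the module $\LL_a:=H^0(X,\Oh(a\infty))$ is free, and its reduction modulo $p$ is the corresponding Riemann--Roch space of $X_{\F_p}$.

Below, a \textit{divisor} is an effective divisor $Z$ that is finite and flat over $\Lambda$. Its coordinate ring $\Oh_Z$ is an algebra of degree $\deg Z$. For example, the divisor $m\infty$ has ring $\Lambda[z]/(z^m)$. The next lemma is the interpolation argument of \cite{cc}.

\begin{lemma}
\label{interp}
If $Z,Z'$ are divisors with $\deg Z'>2\deg Z+4g$, then $\Oh_Z\le\Oh_{Z'}$ over $\Lambda$.
\end{lemma}
\begin{proof}
Put $a:=\deg Z+2g$. Both rings are semilocal, so we can trivialize $\Oh(a\infty)$ on $Z$ and on $Z'$. This gives restriction maps from $\LL_a$ and $\LL_{2a}$ to both rings that respect products.

Modulo each $p\mid N$, the map $\LL_a\to\Oh_Z$ is surjective by Riemann--Roch, and $\LL_{2a}\to\Oh_{Z'}$ is injective because $2a<\deg Z'$. So these maps have a right and a left inverse respectively. To multiply in $\Oh_Z$, lift both inputs to $\LL_a$, multiply their restrictions to $Z'$, recover the product in $\LL_{2a}$, and restrict it to $Z$.
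\end{proof}

\subsection{Polynomial multiplication}
The following lemma turns splittings at individual primes into a single CPD. We prove it in Appendix \ref{glue-proof}.

\begin{lemma}
\label{glue}
Let $\A$ be an algebra of degree $m$ over $\Z_{(N)}$ s.t. $\A\otimes\Q$ is generated by one element. Suppose that for each $p\mid N$, $\A_p$ is a product of at most $s$ algebras of degree $\le d$. Then $\A$ has a CPD over $\Z_{(N)}$ of rank $s\binom{d+1}{2}+2m$.
\end{lemma}

\begin{lemma}
\label{polymul}
$P_n$ has a CPD over $\Z$ of rank $89n+o(n)$.
\end{lemma}
\begin{proof}
Let $N:=(2n)!$. Interpolation at $0,\dots,2n-2$ gives $P_n\le\ang{2n-1}$ over $\Z[1/N]$.

Let $\ell$ be the least prime above $6n$, so that $m:=\ell+1=6n+o(n)$. Choose an integer $j^*\ne0,1728$ congruent to $j_p$ modulo each $p\mid N$, and let $Z':=j^{-1}(j^*)$. Since $m>4n+m/3\ge4n+4g$, Lemma \ref{interp} gives
\[P_n\le\Lambda[z]/(z^{2n})\le\Oh_{Z'}\quad\text{over }\Lambda.\]

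By (ii), $\Oh_{Z'}\otimes\Q$ is a product of number fields, so it is generated by one element. By (iii), the degree of each local factor of $\Oh_{Z'}\otimes\Z_p$ is one of the 8 divisors of 24. Grouping factors of equal degree gives at most $m/24+8$ groups of degree $\le24$. Lemma \ref{glue} bounds the rank of $\Oh_{Z'}$ by
\[300(m/24+8)+2m=87n+o(n).\]
Lemma \ref{bezout} combines the two CPDs.
\end{proof}

For large $k$, the constant in Theorem \ref{main} is therefore about $2\cdot877\cdot89<1.6\cdot10^5$.

\subsection{Locally monogenic rings}
A number ring may split into pieces of very different sizes at different primes. The next lemma, proven in Appendix \ref{transfer-proof}, handles all these patterns with one reduction.

\begin{lemma}
\label{transfer}
Let $\A,\B$ be algebras over $\Z_{(N)}$. Suppose that for each $p\mid N$ there are factorizations, depending on $p$,
\[\A_p=\prod_{0\le i<s}\Z_p[x_i],\qquad\B_p=\B'\times\prod_{0\le i<s}\B_i,\]
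where $x_i$ is a unit of a factor of degree $n_i$, and $\B_i$ contains a unit $y_i$ s.t. $y_i,y_i^2,\dots,y_i^{2n_i}$ are linearly independent modulo $p$. Then $\A\le\B$ over $\Z_{(N)}$.
\end{lemma}

Let $\A$ be locally monogenic of degree $n$. Take a prime $24n<\ell<96n$ and any $N\ge2$ coprime to $\ell$. We first show that $\A\le P_{73n}$ over $\Lambda=\Z_{(N)}$.

Fix $p\mid N$, and split $\A_p$ into local factors $\Z_p[x_i]$ of degrees $n_i$. Adding 1 to $x_i$ if necessary makes it a unit. By (iii), $X_{\F_p}$ has at least $(\ell+1)/24>n$ closed points of degree $\le2$, so we can give each factor its own point $Q_i$. Since $\sum_i2n_iQ_i$ has degree $\le4n$, Riemann--Roch provides a nonzero $h_p\in\LL_{4n+2g}/p\LL_{4n+2g}$ that vanishes to order $\ge2n_i$ at each $Q_i$.

Choose $h\in\LL_{4n+2g}$ that reduces to $h_p$ for every $p\mid N$. It is nonzero on every fiber, so its zero scheme $Z$ is a divisor of degree $4n+2g$. The local factor of $\Oh_Z\otimes\Z_p$ at $Q_i$ reduces modulo $p$ to $\F_p(Q_i)[\pi]/(\pi^b)$ for some $b\ge2n_i$, so any lift of $1+\pi$ serves as $y_i$. Lemmas \ref{transfer} and \ref{interp} give
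\[\A\le\Oh_Z\le\Lambda[z]/(z^{8n+8g+1})\le P_{73n}\quad\text{over }\Lambda,\]
where the last step uses $g\le8n$.

By Bertrand's postulate, there are two primes $\ell_0,\ell_1$ between $24n$ and $96n$. Taking $\ell=\ell_0$ and $N=\ell_1$ gives $\A\le P_{73n}$ over $\Z[1/N']$ for some $N'\ge2$ coprime to $\ell_1$. Taking $\ell=\ell_1$ gives the same over $\Z_{(N')}$. By Lemma \ref{bezout}, $\A\le P_{73n}\oplus P_{73n}$ over $\Z$.

Finally, $P_m\oplus P_m\le P_{3m}$, because both $ab$ and $a'b'$ can be read off from the coefficients of $(a+t^{2m}a')(b+t^{2m}b')$. Hence $\A\le P_{219n}$ over $\Z$, and Lemma \ref{polymul} completes the proof of Theorem \ref{rings}.

\section{Future directions}
Our results leave the following questions open:
\begin{itemize}
    \item Can $k(R)$ in Theorem \ref{main} be made polynomial in $R$, or even equal to 1?
    \item Suppose $\T$ has a rank-$R$ CPD modulo every positive integer. Does $k\odot\T$ have integer rank $O(kR)$ for large $k$? Our proof needs the $p$-adic CPDs to lie on a common component.
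    \item If the algorithm may reject whenever there is no rank-$R$ CPD over $\Z$ itself, how close to 1 can the constant be before the problem becomes undecidable?
\end{itemize}

\newpage
\begin{appendices}
\section{}
\subsection{Orders without integer factorization}
\label{orders-proof}
\begin{proof}[Proof of Lemma \ref{order}]
The method is that of Buchmann and Lenstra \cite{bl}. Let $m$ be the degree of $E$, and write $(I:I'):=\{z\in E:zI'\subseteq I\}$.

First we show that a non-invertible fractional ideal $I$ of an order $\A$ yields a larger order. Here $J:=I\cdot(\A:I)$ is a proper ideal of finite index. If $zJ\subseteq\A$, then $z(\A:I)\subseteq(\A:I)$, so $zJ\subseteq J$. Thus $(\A:J)=(J:J)$ is an order containing $\A$. To see that it is larger, take a maximal ideal containing $J$, with residue characteristic $p$. It annihilates some nonzero class $b$ in the finite ring $\A/p\A$, and then $b/p\in(\A:J)\setminus\A$.

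We maintain a factorization of $N$ into integers $q>1$, each of which is either a prime $\le m$ or has all its prime factors $>m$. To each $q$ we attach an ideal $I_q$ of the current order:
\begin{itemize}
    \item If $q\le m$: let $I_q$ be the preimage of the nilradical of $\A/q\A$, found by brute force.
    \item Else: compute the Smith normal form of the trace form of $\A$. If some diagonal entry $a$ has $1<\gcd(a,q)<q$, split $q$ accordingly and start over. Otherwise put $I_q:=\{z\in\A:\Tr(z\A)\subseteq q\Z\}$.
\end{itemize}
In the second case each diagonal entry is coprime to $q$ or divisible by $q$. So for every prime $p\mid q$, the image of $I_q$ in $\A/p\A$ is the kernel of the trace form modulo $p$. Since $p>m$, this kernel is the nilradical.

If $\A+\sum_j\A x_j$ or some $I_q$ is not invertible, enlarge $\A$ and start over. Otherwise stop. On stopping, $I_q/pI_q$ is an invertible module over the finite ring $\A/p\A$, hence cyclic. The nilradical is a quotient of it, hence principal.

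Let $\A_0$ be the initial order and $D_0$ the absolute value of its discriminant. There are at most $\log_2N$ splittings, and at most $\log_2D_0$ enlargements, since each enlargement divides the discriminant by at least 4. Every order lies between $\A_0$ and $D_0^{-1}\A_0$, so its Hermite normal form has polynomial length. Apart from the bounded brute-force step, each round is integer linear algebra.
\end{proof}

\begin{proof}[Proof of Lemma \ref{avoid}]
Let $\Delta$ have degree $\le b$. For each $p\mid N$, some point $y$ with coordinates in $\{0,\dots,b\}$ has $p\nmid\Delta(y)$. If $p\le b$, this holds because the grid covers all residues. If $p>b$, it holds because a nonzero polynomial of degree $\le b$ over $\F_p$ cannot vanish on the whole grid.

Visit the grid points in turn. At each point $y$, use repeated gcds to split off, from what remains of $N$, its largest divisor coprime to $\Delta(y)$. The resulting pieces are pairwise coprime and have product $N$. Combine their points by the Chinese remainder theorem.
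\end{proof}

\subsection{Gluing local splittings}
\label{glue-proof}
\begin{proof}[Proof of Lemma \ref{glue}]
Let $\Lambda:=\Z_{(N)}$ and $\A\otimes\Q=\Q[\theta]$. For $a\in\A$, let $\hat a\in\Q[t]_{<m}$ be the polynomial with $\hat a(\theta)=a$. Each linear map $S:\Q[t]_{<2m}\to\A\otimes\Q$ defines a symmetric bilinear map
\[\beta_S(a,b):=S(\hat a\hat b).\]
Multiplication is $\beta_{S^*}$ for $S^*(c):=c(\theta)$. We use the same notation over $\Q_p$. Two kinds of $S$ are cheap.

\textbf{Small maps.}
Let $\chi_0,\dots,\chi_{2m-1}$ be the Lagrange polynomials for the nodes $0,\dots,2m-1$, so that
\[\beta_S(a,b)=\sum_{0\le j<2m}\hat a(j)\hat b(j)S(\chi_j).\]
Fix an integer $H\ge1$ s.t. $H\hat a(j)\in\Lambda$ for all $a\in\A$ and all nodes $j$. If $S$ is close enough to 0 at every $p\mid N$, then $S(\chi_j)\in H^2\A$ for all $j$, and the formula yields a rank-$2m$ CPD over $\Lambda$.

\textbf{Remainder maps.}
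Suppose $S(c)=U(c\bmod g)$, where $g\in\Q[t]$ is monic of degree $d$ and $U$ is linear. Suppose also that $\beta_S$ takes values in $\A$. Then $\beta_S(a,b)$ depends only on the images of $a,b$ under $a\mapsto\hat a\bmod g$. These images form a free $\Lambda$-module with a basis of size $\le d$. In coordinates, $\beta_S$ is a combination, with coefficients in $\A$, of the forms $a_ib_i$ and
\[a_ib_j+a_jb_i=(a_i+a_j)(b_i+b_j)-a_ib_i-a_jb_j\qquad(i<j).\]
So it has rank $\le\binom{d+1}{2}$ over $\Lambda$.

\textbf{Approximation.}
Fix $p\mid N$. Let $e_0,\dots,e_{s-1}$ be the idempotents of the given splitting of $\A_p$, padded with zeros if necessary. Let $g_{p,i}\in\Q_p[t]$ be a monic degree-$d$ multiple of the characteristic polynomial of $\theta$ on the $i$-th factor, and put $U_{p,i}(c):=e_ic(\theta)$. The associated remainder map is $S_{p,i}(c)=e_ic(\theta)$. Hence $\beta_{S_{p,i}}(a,b)=e_iab$ takes values in $\A_p$, and $\sum_iS_{p,i}=S^*$.

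By weak approximation, choose rational pairs $(g_i,U_i)$, with $g_i$ monic of degree $d$, close to $(g_{p,i},U_{p,i})$ at every $p\mid N$. Their remainder maps $S_i$ depend polynomially on these data. So for a close enough choice, each $\beta_{S_i}$ takes values in $\A$, and $S^*-\sum_iS_i$ is a small map. Adding the $s+1$ CPDs gives a CPD of $\beta_{S^*}$ of the stated rank.
\end{proof}

\subsection{Transferring between algebras}
\label{transfer-proof}
\begin{proof}[Proof of Lemma \ref{transfer}]
Let $\A$ have degree $n$. Given $\theta,u\in\A\otimes\Q$ and $\eta,v\in\B\otimes\Q$, define linear maps on $\Q[t]_{<an}$, for $a=1,2$, by
\[\phi_a(c):=u^ac(\theta),\qquad\psi_a(c):=v^ac(\eta).\]
We use the same notation over $\Q_p$. Call $(\theta,u,\eta,v)$ \textit{good at $p$} if $\Q_p[t]_{<n}$ and $\Q_p[t]_{<2n}$ have bases s.t.:
\begin{itemize}
    \item for $a=1,2$, the map $\phi_a$ sends the respective basis into $\A_p$, and $\psi_a$ sends it into $\B_p$;
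    \item the images under $\phi_1$ are linearly independent modulo $p$, and so are the images under $\psi_2$.
\end{itemize}

\textbf{A good rational tuple suffices.}
Suppose a rational tuple is good at every $p\mid N$. The images under $\phi_1$ form a basis of $\A_p$. So $\phi_1$ is bijective, and $\alpha:=\psi_1\phi_1^{-1}$ maps $\A$ into $\B$.

The images under $\psi_2$ form a basis of $\B_p\cap\mathrm{im}\,\psi_2$. So $\psi_2$ is injective, and $\phi_2\psi_2^{-1}$ maps $\B\cap\mathrm{im}\,\psi_2$ into $\A$. This submodule is a direct summand of $\B$, so the map extends to a linear map $\gamma:\B\to\A$. For elements $\phi_1(c),\phi_1(c')$ of $\A$,
\[\gamma\big(\alpha(\phi_1(c))\cdot\alpha(\phi_1(c'))\big)=\gamma(\psi_2(cc'))=\phi_2(cc')=\phi_1(c)\phi_1(c').\]
Thus $\A\le\B$.

Goodness survives small $p$-adic changes to the tuple, since we can keep the same bases. By weak approximation, it remains to find a good tuple over $\Q_p$ for each $p\mid N$.

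\textbf{A good tuple over $\Q_p$.}
In the $i$-th factors, set $\theta:=p^{-i}+x_i^{-1}$ and $\eta:=p^{-i}+y_i^{-1}$. Put
\[H(t):=\prod_{0\le i<s}(t-p^{-i})^{n_i},\qquad u:=H(\theta)^{-1},\qquad v:=H(\eta)^{-1},\]
and set $\eta=v=0$ in the factor $\B'$.

In the $i$-th factor, $\theta-p^{-i}$ has inverse $x_i$. In the $j$-th factor for $j\ne i$, it equals $p^{-\max(i,j)}$ times a unit, so its inverse is divisible by $p$. The same holds for $\eta$ with $y_i$ in place of $x_i$. In particular, $u$ and $v$ are well defined.

By partial fractions, the polynomials $H^a/(t-p^{-i})^b$ for $0\le i<s$ and $1\le b\le an_i$ form a basis of $\Q_p[t]_{<an}$. The image of such a polynomial under $\phi_a$ is $(\theta-p^{-i})^{-b}$. This lies in $\A_p$, and modulo $p$ it is $x_i^b$ in the $i$-th factor and 0 elsewhere. Likewise its image under $\psi_a$ lies in $\B_p$, and modulo $p$ it is $y_i^b$ in $\B_i$ and 0 elsewhere.

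The powers $x_i,\dots,x_i^{n_i}$ are linearly independent modulo $p$, since $x_i$ is a unit that generates its factor. The powers $y_i,\dots,y_i^{2n_i}$ are linearly independent modulo $p$ by hypothesis. So the tuple is good at $p$.
\end{proof}
\end{appendices}

\end{document}
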